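\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{\overline{P}_c}
\newcommand{\low}{\underline{P}_c}
\newcommand{\eps}{\varepsilon}

\title{On the Maximal Influence of Intermediate Marginals\\ in Martingale Optimal Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

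\begin{document}
\maketitle

\begin{abstract}
We ask how far option prices at intermediate maturities can move the model-independent price bounds of a derivative that depends on two dates. For the forward start straddle, no family of intermediate marginals, finite or infinite, reduces the Hobson--Neuberger upper bound by more than a factor $1+2\sqrt2$, and this constant cannot be taken below $2$. A single intermediate marginal can raise the lower bound by an arbitrary factor.

More generally, among symmetric payoffs with a doubling property we characterize those whose upper (lower) bound can be improved by at most a constant factor: the payoff per unit of displacement has to be subadditive (superadditive) up to a constant. For exactly these payoffs, every martingale coupling that is totally positive of order two solves the two-marginal transport problem up to a constant factor. This includes every calibrated local volatility model. We also give an explicit formula for the Hobson--Neuberger bound that is correct up to a factor $8$ for all marginals.
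\end{abstract}

\section{Introduction}

Let $S=(S_t)_{t\ge0}$ be the price of one security, and let a derivative pay $c(S_{t_1},S_{t_n})$ for two dates $t_1<t_n$. Call prices at these dates determine the marginals $\mu_1$ and $\mu_n$, see \cite{BL}, and martingale optimal transport (MOT, \cite{BHP}) gives the interval of prices of $c$ that are compatible with them. Calls also trade at dates $t_2,\dots,t_{n-1}$ in between. Each of these dates adds a marginal constraint, and the interval shrinks.

Sester \cite{Sester} studied this effect. For given marginals he characterized when a bound improves, and he expressed the improvement as the value of a dual problem. His results leave open how large the improvement can be. His computations for the forward start straddle $c(x,y)=|y-x|$ also show a marked asymmetry. In twenty market scenarios \cite[Table~3]{Sester}, the lower bound moves nineteen times and the upper bound only twice.

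In this paper we ask whether a two-marginal bound always has the right order of magnitude, whatever the intermediate marginals are. There is reason to doubt it. Lowther \cite{Lowther} observed that the call price surfaces which admit only one martingale are dense, so intermediate marginals can shrink the interval to a point. The issue is where in the two-marginal interval this point can lie.

The answer depends on the payoff and on the side of the interval. For $c(x,y)=|y-x|^p$ we obtain the following maximal factors of improvement, taken over all marginals and all numbers of dates.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $0<p<2$ & $p=2$ & $p>2$\\
\hline
upper bound & finite & $1$ & infinite\\
lower bound & infinite & $1$ & finite\\
\hline
\end{tabular}
\end{center}
The infinite entries come from simple examples. For the finite ones we show that local volatility models \cite{Dupire}, and more generally all martingales whose two-dimensional laws are totally positive of order two, are optimal up to a constant in the two-marginal problem. Such a martingale can be fitted to any family of marginals.

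Exact optimizers for the straddle with two marginals were found by Hobson and Neuberger \cite{HN} and by Hobson and Klimmek \cite{HK}; other powers are treated in \cite{JS1}. With many marginals, exact solutions are known for Spence--Mirrlees payoffs \cite{BHJ,HTT,NST}. The closest estimate we know is due to Jourdain and Margheriti \cite{JM}: the two-marginal lower bound of the straddle lies between the Wasserstein distance $W_1(\mu_1,\mu_n)$ and twice that distance. Jourdain and Shao \cite{JS2} showed that no Wasserstein distance controls the upper bound in this way. Our results also have a spatially homogeneous precursor. For an increment that is independent of the starting point, total positivity corresponds to log-concavity, and the power case reduces to the classical comparability of the moments of log-concave laws; see \cite{MRTT} for sharp constants. In general the size of the increment varies arbitrarily with the starting point, and a competing model can shift variance from one starting point to another. Controlling this shift is the main task.

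We make two contributions. First, we characterize, within a large class of state-dependent payoffs, those for which the improvement of a bound is limited to a constant factor (Theorem~\ref{thm_main}). For increasing functions of $|y-x|$ this gives a complete classification (Corollary~\ref{cor_F}). Second, for the straddle we place the optimal constant in $[2,1+2\sqrt2]$ (Theorem~\ref{thm_straddle}), and we compute from $\mu_1$ and $\mu_n$ a level below which the upper bound can never be pushed (Theorem~\ref{thm_formula}). These are worst-case statements. They show that the asymmetry seen in \cite{Sester} has a structural counterpart, but they do not say when the improvement is exactly zero.

Section~\ref{sec_main} contains the setting and the results, Section~\ref{sec_examples} the examples, and Section~\ref{sec_proofs} the proofs.

\section{Setting and Main Results}\label{sec_main}

After fixing the notation in Section~\ref{sec_setting}, we state the characterization in Section~\ref{sec_char} and the explicit estimates for the straddle in Section~\ref{sec_degree}.

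\subsection{Setting}\label{sec_setting}

All marginals are probability measures on $\R$ with finite first moment, and $\preceq$ is the convex order. Nothing else is assumed about them. For $\mu_1\preceq\dots\preceq\mu_n$, let $\M(\mu_1,\dots,\mu_n)$ be the set of laws of martingales $(S_{t_1},\dots,S_{t_n})$ with these marginals. For a Borel function $c:\R^2\to[0,\infty)$ we put
\begin{align*}
\low(\mu_1,\dots,\mu_n)&:=\inf_{\Q\in\M(\mu_1,\dots,\mu_n)}\E_\Q[c(S_{t_1},S_{t_n})],\\
\up(\mu_1,\dots,\mu_n)&:=\sup_{\Q\in\M(\mu_1,\dots,\mu_n)}\E_\Q[c(S_{t_1},S_{t_n})],
\end{align*}
with values in $[0,\infty]$. If there are only two marginals $\mu\preceq\nu$, we write $(X,Y)$ for the canonical pair.

\begin{defn}
The upper bound of $c$ is \emph{resistant} if there is $K<\infty$ such that
\begin{equation}\label{eq_U}
\up(\mu_1,\mu_n)\le K\,\up(\mu_1,\dots,\mu_n)
\end{equation}
for all $n$ and all $\mu_1\preceq\dots\preceq\mu_n$. The lower bound is \emph{resistant} if, in the same sense,
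\begin{equation}\label{eq_L}
\low(\mu_1,\dots,\mu_n)\le K\,\low(\mu_1,\mu_n).
\end{equation}
\end{defn}

We consider payoffs that measure the size of the move from $x$ to $y$.

\begin{defn}
A continuous function $c:\R^2\to[0,\infty)$ is \emph{moderate} if $c(x,x)=0$ and $c(x,y)=c(y,x)$ for all $x,y$, and if there is $A\ge1$ such that
\begin{equation}\label{eq_doubling}
c(x,y)\le A\,c(x,z)\qquad\text{whenever } |y-x|\le2|z-x|.
\end{equation}
\end{defn}

The following class of models will be central. For sets of reals, $U<V$ means that $u<v$ for all $u\in U$ and $v\in V$.

\begin{defn}
A probability measure $\PP$ on $\R^2$ is \emph{totally positive of order two} (TP2) if
\[
\PP(U_1\times V_2)\,\PP(U_2\times V_1)\le\PP(U_1\times V_1)\,\PP(U_2\times V_2)
\]
for all Borel sets $U_1<U_2$ and $V_1<V_2$. A process $S$ is TP2 if the law of $(S_u,S_t)$ is TP2 for all $u<t$.
\end{defn}

The next proposition records two essentially known facts. Part (i) is a variant of Kellerer's theorem \cite{Kellerer}, compare \cite{Lowther}, and part (ii) goes back to Karlin and McGregor \cite{KM}. We include short proofs.

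\begin{prop}\label{prop_TP2}
\begin{itemize}
\item[(i)] Let $\mathcal T\subseteq[0,\infty)$ and let $(\mu_t)_{t\in\mathcal T}$ increase in convex order. Then there is a TP2 martingale with marginals $(\mu_t)_{t\in\mathcal T}$.
\item[(ii)] Every real strong Markov process with continuous paths is TP2. This applies to every well-posed local volatility model $\mathrm{d}S_t=a(t,S_t)\dd W_t$.
\end{itemize}
\end{prop}

\subsection{A Characterization of Resistant Price Bounds}\label{sec_char}

The criterion is stated in terms of the payoff per unit of displacement,
\[
w(x,y):=\frac{c(x,y)}{y-x},\qquad x<y.
\]

\begin{thm}\label{thm_main}
Let $c$ be moderate.
\begin{itemize}
\item[(a)] The following statements are equivalent.
\begin{itemize}
\item[(i)] The upper bound of $c$ is resistant.
\item[(ii)] For some $K$, inequality \eqref{eq_U} holds for $n=3$ and all finitely supported marginals.
\item[(iii)] There is $B\ge1$ such that, for all $m\ge1$ and all $x_0<\dots<x_m$,
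\begin{equation}\label{eq_sub}
w(x_0,x_m)\le B\sum_{j=0}^{m-1}w(x_j,x_{j+1}).
\end{equation}
\item[(iv)] There is $K$ such that $\up(\mu,\nu)\le K\,\E_\PP[c]$ for all $\mu\preceq\nu$ and every TP2 measure $\PP\in\M(\mu,\nu)$.
\end{itemize}
\item[(b)] The following statements are equivalent.
\begin{itemize}
\item[(i)] The lower bound of $c$ is resistant.
\item[(ii)] For some $K$, inequality \eqref{eq_L} holds for $n=3$ and all finitely supported marginals.
\item[(iii)] There is $B\ge1$ such that, for all $m\ge1$ and all $x_0<\dots<x_m$,
\begin{equation}\label{eq_super}
\sum_{j=0}^{m-1}w(x_j,x_{j+1})\le B\,w(x_0,x_m).
\end{equation}
\item[(iv)] There is $K$ such that $\E_\PP[c]\le K\,\low(\mu,\nu)$ for all $\mu\preceq\nu$ and every TP2 measure $\PP\in\M(\mu,\nu)$.
\end{itemize}
\end{itemize}
In both parts, the constants in (i) and (iv) can be chosen to depend only on $A$ and $B$.
\end{thm}

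For increasing functions of $|y-x|$ the doubling condition need not be assumed, because resistance implies it.

\begin{cor}\label{cor_F}
Let $F:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing with $F(0)=0$, and let $c(x,y)=F(|y-x|)$.
\begin{itemize}
\item[(a)] The upper bound is resistant if and only if, for some $B$,
\[
F(R)/R^2\le B\,F(r)/r^2\qquad\text{for all }0<r\le R.
\]
\item[(b)] The lower bound is resistant if and only if, for some $B$,
\[
F(r)/r^2\le B\,F(R)/R^2\quad\text{and}\quad F(2r)\le B\,F(r)\qquad\text{for all }0<r\le R.
\]
\end{itemize}
\end{cor}

This gives the table in the introduction, where the case $p=2$ is the familiar fact that the price is fixed by $\mu_1$ and $\mu_n$. The capped straddle $F(r)=\min\{r,1\}$ has a resistant upper bound. For the strangle $F(r)=(r-1)^+$ neither bound is resistant. If $F\not\equiv0$, both bounds are resistant only when $F$ is comparable to $r^2$.

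\begin{rem}[The full surface, and several periods]
The martingale in Proposition~\ref{prop_TP2} depends neither on the payoff nor on the pair of dates. By (iv), the inequalities \eqref{eq_U} and \eqref{eq_L} therefore persist, with the same constants, when a continuum of marginals is prescribed. They also extend to sums such as $\sum_i c(S_{u_i},S_{u_{i+1}})$, where one compares calibration at the dates $u_i$ with calibration at any larger set of dates. The same applies to Theorem~\ref{thm_straddle} below.
\end{rem}

\begin{rem}[Payoffs on returns]
The proof of part (a) applies without change if $c$ is defined only on $J\times J$ for an interval $J$ that carries all marginals. If $\sqrt c$ is a metric, then \eqref{eq_sub} holds with $B=1$ by the Cauchy--Schwarz inequality. An example on $J=(0,\infty)$ is the capped return
\[
c(x,y)=\min\{|\log(y/x)|,\ell\}^p,\qquad \ell>0,\quad 0<p\le2 .
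\]
It satisfies \eqref{eq_doubling} because it is comparable to $\min\{|y-x|/x,1\}^p$.
\end{rem}

\subsection{Degree of Improvement for the Forward Start Straddle}\label{sec_degree}

In this section $c(x,y)=|y-x|$, so that $\up(\mu,\nu)$ is the Hobson--Neuberger bound.

\begin{thm}\label{thm_straddle}
For all $\mu\preceq\nu$ and every TP2 measure $\PP\in\M(\mu,\nu)$,
\[
\up(\mu,\nu)\le(1+2\sqrt2)\,\E_\PP|Y-X|.
\]
Consequently \eqref{eq_U} holds with $K=1+2\sqrt2$. Neither inequality holds in general with a constant smaller than $2$.
\end{thm}

We do not know the optimal constant. For given marginals one can often do better with the following explicit quantity. Write $C_\eta(k):=\int(y-k)^+\,\eta(\mathrm dy)$ for the call prices of a marginal $\eta$, and for $\mu\preceq\nu$ let
\begin{equation}\label{eq_DM}
D(x):=C_\nu(x)-C_\mu(x),\qquad
M(x):=\inf_{a<x<b}\left\{\frac{C_\nu(a)-C_\mu(x)}{x-a}+\frac{C_\nu(b)-C_\mu(x)}{b-x}\right\}.
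\end{equation}
Thus $D(x)$ is the price of a calendar spread. The number $M(x)$ is the least price of a butterfly whose body expires at the first date and whose wings expire at the second. It is positive whenever $D(x)$ is. As in Dupire's formula we divide one by the other, and set
\[
\sigma(x):=\frac{D(x)}{M(x)}\quad\text{with }\tfrac00:=0,\qquad\qquad \Sigma(\mu,\nu):=2\int\sigma\dd\mu .
\]

\begin{thm}\label{thm_formula}
\begin{itemize}
\item[(i)] Every TP2 measure $\PP\in\M(\mu,\nu)$ satisfies $\E_\PP\big[|Y-X|\,\big|\,X\big]\ge2\sigma(X)$ almost surely.
\item[(ii)] For all $n\ge2$ and all $\mu_1\preceq\dots\preceq\mu_n$,
\[
\Sigma(\mu_1,\mu_n)\le\up(\mu_1,\dots,\mu_n)\le\up(\mu_1,\mu_n)\le8\,\Sigma(\mu_1,\mu_n).
\]
\end{itemize}
\end{thm}

So $\Sigma$ plays the role for the upper bound that $W_1$ plays for the lower bound in \cite{JM}. Unlike the estimate by $W_1$, this one survives the addition of intermediate marginals.

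\begin{rem}[The straddle on the return]
Let the marginals live on $(0,\infty)$ and have mean $1$. Following \cite{CLM}, map $\Q\in\M(\mu,\nu)$ to the law $\widetilde\Q$ of $(1/X,1/Y)$ under $Y\cdot\Q$. Then $\widetilde\Q$ is a martingale law whose marginals depend only on $\mu$ and $\nu$, it is TP2 if $\Q$ is, and $\E_\Q|Y/X-1|=\E_{\widetilde\Q}|Y-X|$. Hence the constant $1+2\sqrt2$ is also valid for the payoff $|y/x-1|$.
\end{rem}

\section{Examples}\label{sec_examples}

Let $N\subset\R$ be finite and let $\eta$ be concentrated on $[\min N,\max N]$. To \emph{sweep} $\eta$ onto $N$ means that mass on $N$ stays where it is, while mass at any other point $x$ is divided between the two neighbours of $x$ in $N$ so that its mean remains $x$. If each marginal arises from the previous one by sweeping, there is only one calibrated martingale, see Lemma~\ref{lem_sweep}. For $a<x<b$, the \emph{hat function} on $[a,b]$ with peak $x$ equals $1$ at $x$, vanishes outside $(a,b)$, and is affine on $[a,x]$ and on $[x,b]$. We write $\U$ for uniform distributions.

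\subsection{Examples for Limited Improvement}

In both examples $c(x,y)=|y-x|$.

\begin{exa}[Uniform marginals]
Let $\mu_1=\U([-1,1])$ and $\mu_n=\U([-2,2])$, the pair used in several examples of \cite{Sester}. Every martingale coupling has $\E(Y-X)^2=1$, and $Y=X\pm1$ is one of them, so $\up(\mu_1,\mu_n)=1$. For $|x|\le1$ we have $D(x)=(2-x^2)/8$. The infimum in \eqref{eq_DM} is attained at $a,b=x\mp\sqrt{2-x^2}$, and $\sigma(x)=\frac14\sqrt{2-x^2}$. By Theorem~\ref{thm_formula}, every choice of intermediate marginals leaves
\[
\up(\mu_1,\dots,\mu_n)\ge\frac{2+\pi}{8}>0.64 .
\]
\end{exa}

\begin{exa}[The factor two]\label{exa_two}
Fix $m\ge2$ and $R>2$, and let $N=\{1,R,\dots,R^{m+1}\}$. We omit the normalizing constant and start with mass $R^{-i}$ at $R^i$ for $i=1,\dots,m$. For $i=1,\dots,m$ in turn, sweep onto $(N\setminus\{R^i\})\cup\{2R^i\}$ and then back onto $N$. This defines $n=2m+1$ marginals with a unique martingale.

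Stage $i$ sends the fraction $\frac{R}{2R-1}$ of the mass at $R^i$ to $R^{i-1}$ and the fraction $\frac1{2R-1}$ to $R^{i+1}$. A path that starts at $R^i$ ends below $R^i$ only if it moves down in stage $i$, and then it ends at $R^{i-1}$. The straddle costs twice as much as the put, so
\[
\up(\mu_1,\dots,\mu_n)=2m\,\frac{R-1}{2R-1}<m .
\]
Let $b_i$ be the mass at $R^i$ just before stage $i$. Then $b_1=R^{-1}$ and $b_i=R^{-i}+b_{i-1}/(2R-1)$, so $R^ib_i\to2-2^{1-i}$ as $R\to\infty$. Stage $i$ removes the mass $b_i\frac{R+1}{2R-1}$ from $R^i$, and for large $R$ this is less than $R^{-i}$. Therefore all these transfers can be made at once out of the initial mass. This defines an element of $\M(\mu_1,\mu_n)$, under which the straddle costs
\[
2\sum_{i=1}^m b_i\,\frac{R^{i+1}-R^i}{2R-1}\ \xrightarrow[R\to\infty]{}\ 2\sum_{i=1}^m(1-2^{-i})>2(m-1).
\]
Since $m$ is arbitrary, \eqref{eq_U} requires $K\ge2$.
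\end{exa}

\subsection{Examples for Unlimited Improvement}

\begin{exa}[One intermediate marginal forces short moves]\label{exa_grid}
Let $c$ be symmetric and zero on the diagonal. Fix $x_0<\dots<x_m$ and $0<i<m$. Let $\Lambda$ be the hat function on $[x_0,x_m]$ with peak $x_i$, and let $d_j:=x_{j+1}-x_j$. With a normalizing constant $Z$, put
\[
\mu_1:=\frac2Z\sum_{j=1}^{m-1}\Lambda(x_j)\Big(\frac1{d_{j-1}}+\frac1{d_j}\Big)\delta_{x_j}.
\]
Sweep $\mu_1$ onto the midpoints of the intervals $[x_j,x_{j+1}]$ to obtain $\mu_2$, and sweep $\mu_2$ onto $\{x_0,\dots,x_m\}$ to obtain $\mu_3$. The unique martingale carries the mass $\Lambda(x_j)/(Zd_j)$ from $x_j$ to $x_{j+1}$ and the mass $\Lambda(x_{j+1})/(Zd_j)$ from $x_{j+1}$ to $x_j$. All other mass returns to its starting point. Hence
\begin{equation}\label{eq_short}
\low(\mu_1,\mu_2,\mu_3)=\up(\mu_1,\mu_2,\mu_3)=\frac1Z\sum_{j=0}^{m-1}\big(\Lambda(x_j)+\Lambda(x_{j+1})\big)\,w(x_j,x_{j+1}).
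\end{equation}
Moreover $C_{\mu_3}-C_{\mu_1}=\Lambda/Z$ at every $x_j$, and thus everywhere. Differentiating twice gives
\[
Z(\mu_3-\mu_1)=\frac{\delta_{x_0}-\delta_{x_i}}{x_i-x_0}+\frac{\delta_{x_m}-\delta_{x_i}}{x_m-x_i}.
\]
The atom of $\mu_1$ at $x_i$ is large enough to make these two transfers directly. Leaving all other mass in place, we obtain $\Q\in\M(\mu_1,\mu_3)$ with
\begin{equation}\label{eq_long}
\E_\Q[c]=\frac1Z\big(w(x_0,x_i)+w(x_i,x_m)\big).
\end{equation}
For $c(x,y)=F(|y-x|)$ and the equidistant grid $\{-\ell r,\dots,\ell r\}$ with step $r$ and peak $0$, the values \eqref{eq_short} and \eqref{eq_long} are
\begin{equation}\label{eq_equi}
\frac{F(r)}2\qquad\text{and}\qquad\frac{F(\ell r)}{2\ell^2}.
\end{equation}
In particular, $\mu_2$ raises the lower bound of the straddle by a factor of at least $\ell$.
\end{exa}

\begin{exa}[One intermediate marginal forces long moves]\label{exa_long}
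For $r>0$ let
\[
\mu_1=\U(\{-r,0,r\}),\qquad\mu_2=\U(\{-2r,2r\}),\qquad\mu_3=\U(\{\pm r,\pm2r,\pm3r\}),
\]
and let $c(x,y)=F(|y-x|)$ with $F\ge0$ non-decreasing. The coupling $Y=X\pm2r$ shows $\low(\mu_1,\mu_3)\le F(2r)$. Under any $\Q\in\M(\mu_1,\mu_2,\mu_3)$, the event $\{S_{t_1}=-r,\,S_{t_2}=2r\}$ has probability $1/12$. Given this event, $S_{t_3}$ has mean $2r$, so it lies in $\{2r,3r\}$ with probability at least $1/2$. Hence $\low(\mu_1,\mu_2,\mu_3)\ge F(3r)/24$.
\end{exa}

\begin{exa}[Two securities]
Theorem~\ref{thm_straddle} has no analogue for joint marginals on $\R^2$. Let $\eta,\eta'$ be the first and the last marginal of the equidistant case of Example~\ref{exa_grid} with $r=1$. Then $\eta'=\eta-\alpha\delta_0+\alpha\zeta$, where $\alpha=1/(2\ell^2)$ and $\zeta=\U(\{-\ell,\ell\})$. With $\gamma=\U(\{-1,1\})$, put
\begin{align*}
\mu_1&=\eta\otimes\delta_0, & \mu_2&=(\eta-\alpha\delta_0)\otimes\gamma+\alpha\,\delta_0\otimes\delta_0,\\
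\mu_3&=(\eta-\alpha\delta_0)\otimes\gamma+\alpha\,\zeta\otimes\delta_0, & \mu_4&=\eta'\otimes\gamma .
\end{align*}
By \eqref{eq_equi}, the straddle on the first security can cost $1/2$ if only $\mu_1$ and $\mu_4$ are prescribed. Now prescribe all four marginals. A real martingale does not move while its law is constant, so the first security can move only in the middle step. In that step the second security does not move. Conditioning on its value, we see that only the mass $\alpha$ at the origin moves. Thus the straddle costs $1/(2\ell)$ in every calibrated model.
\end{exa}

\section{Proofs}\label{sec_proofs}

Section~\ref{sec_aux} collects the tools, and Section~\ref{sec_proofs_main} contains the proofs of the results of Section~\ref{sec_main}.

\subsection{Auxiliary Results}\label{sec_aux}

As in \cite{HN}, our hedges are built from calendar spreads. For a strike $k\in\R$ let
\[
T_k(x,y):=\tfrac12\big(|y-k|-|x-k|-\operatorname{sgn}(x-k)(y-x)\big)=
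\begin{cases}(y-k)^+,&x<k,\\ \frac12|y-k|,&x=k,\\ (k-y)^+,&x>k.\end{cases}
\]
This is the payoff of a delta-hedged calendar spread. It vanishes unless $k$ lies between $x$ and $y$, and $T_k(x,y)\le(|y-x|-|k-x|)^+$. With $D$ from \eqref{eq_DM},
\begin{equation}\label{eq_T}
\E_\Q[T_k(X,Y)]=D(k)\qquad\text{for all }\Q\in\M(\mu,\nu).
\end{equation}
The function $D$ is continuous and tends to $0$ at $\pm\infty$. All our notions are invariant under $(x,y)\mapsto(-x,-y)$, and we use this when we say ``by reflection''.

The first lemma is well known, compare the Kellerer dilations in \cite{BJ}.

\begin{lem}\label{lem_sweep}
If each $\mu_{i+1}$ is obtained by sweeping $\mu_i$ onto a finite set $N_i$, then $\M(\mu_1,\dots,\mu_n)$ has exactly one element.
\end{lem}

\begin{proof}
The successive sweepings define one element. Under it, $T_k(S_{t_i},S_{t_{i+1}})=0$ for all $k\in N_i$. By \eqref{eq_T} the same holds almost surely under every element. So $S_{t_{i+1}}=S_{t_i}$ if $S_{t_i}\in N_i$, and otherwise $S_{t_{i+1}}$ is one of the two neighbours of $S_{t_i}$ in $N_i$. The martingale property then determines its conditional law given the past.
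\end{proof}

We choose the strikes of our hedges by a selection of Vitali type.

\begin{lem}\label{lem_select}
Let $\emptyset\ne\Gamma\subseteq\R$, let $r:\Gamma\to[0,\infty)$ be any function, and let $\lambda,\eps>0$. Let $\rho(x)$ be the smallest multiple of $\eps$ that exceeds $r(x)$, so that $r<\rho\le r+\eps$. There is a non-empty locally finite set $N\subseteq\Gamma$ with the following properties.
\begin{itemize}
\item[(i)] Distinct points $p,q\in N$ satisfy $|p-q|\ge\lambda\max\{\rho(p),\rho(q)\}$.
\item[(ii)] Every $x\in\Gamma\setminus N$ has a neighbour $p$ in $N$ with $\rho(p)\le\rho(x)$ and $|x-p|<\lambda\rho(x)$.
\end{itemize}
\end{lem}

\begin{proof}
Put $N_0=\emptyset$. Obtain $N_j$ from $N_{j-1}$ by adding a set of points with $\rho=j\eps$ that is maximal subject to (i). The union $N$ of these sets satisfies (i), so it is locally finite. If $x\in\Gamma\setminus N$ and $\rho(x)=j\eps$, maximality gives $p\in N_j$ with $|x-p|<\lambda\rho(x)$, and $\rho(p)\le\rho(x)$. Any $p'\in N$ strictly between $x$ and $p$ has $\lambda\rho(p')\le|p-p'|<\lambda\rho(x)$. So we may replace $p$ by the neighbour of $x$ on the same side.
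\end{proof}

\begin{lem}\label{lem_hedge}
Let $N\subset\R$ be non-empty and locally finite. Put $h:=0$ on $N$. For $x\notin N$ let $p<x<q$ be its neighbours in $N\cup\{\pm\infty\}$, and put $h(x):=\big(\frac1{x-p}+\frac1{q-x}\big)^{-1}$. Then
\[
\tfrac12\,\E_\Q|Y-X|\le\int h\dd\mu+\sum_{k\in N}D(k)\qquad\text{for all }\Q\in\M(\mu,\nu).
\]
\end{lem}

\begin{proof}
Suppose that $x\notin N$ has two finite neighbours, and let $\theta(x):=(q-x)/(q-p)$. Convexity in the strike gives $(y-x)^+\le\theta(x)(y-p)^++(1-\theta(x))(y-q)^+$. Since $(y-p)^+=y-p+T_p(x,y)$ and $\theta(x)(x-p)=h(x)$, it follows that
\[
(y-x)^+\le h(x)+\theta(x)(y-x)+\sum_{k\in N}T_k(x,y).
\]
This inequality also holds in the remaining cases, with $\theta(x)=1$ if $q=\infty$, with $\theta(x)=0$ if $p=-\infty$, and with $\theta(x)=\frac12$ if $x\in N$. Now integrate and use \eqref{eq_T}.
\end{proof}

We use the following results of D\"umbgen and M\"osching.

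\begin{lem}[\cite{DM}, Theorems 1 and 13, Lemma 19]\label{lem_DM}
Weak limits of TP2 measures are TP2. If $\PP$ is TP2, there is a version $(\PP_x)$ of the conditional law of $Y$ given $X=x$, and an interval carrying the law of $X$, with the following property. For all $x<x'$ in this interval, $\PP_x$ and $\PP_{x'}$ have densities $\varphi,\varphi'$ with respect to a common measure such that $\varphi(z)\varphi'(y)\le\varphi(y)\varphi'(z)$ for all $y<z$.
\end{lem}

Whenever a TP2 measure $\PP\in\M(\mu,\nu)$ is given, we fix such a version and write $\E_x$ for the expectation under $\PP_x$. We also fix a Borel subset $\Gamma$ of the interval with $\mu(\Gamma)=1$ such that $\PP_x$ has mean $x$ for every $x\in\Gamma$. Let $f,g\ge0$ be Borel functions of at most linear growth with $g(y)f(z)\le g(z)f(y)$ for all $y<z$. Then
\begin{equation}\label{eq_LR}
\E_x[g]\,\E_{x'}[f]\le\E_{x'}[g]\,\E_x[f]\qquad\text{for all }x\le x'\text{ in }\Gamma .
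\end{equation}
Indeed, the right side minus the left side is the integral over $\{y<z\}$ of
\[
\big(g(z)f(y)-g(y)f(z)\big)\big(\varphi(y)\varphi'(z)-\varphi(z)\varphi'(y)\big)\ge0 .
\]

For $x\in\Gamma$ we define
\[
G(x,k):=\E_x[T_k(x,Y)],\qquad s(x):=G(x,x)=\tfrac12\,\E_x|Y-x| .
\]
Thus $G(x,k)$ is the conditional call price for $k\ge x$ and the conditional put price for $k\le x$. It decreases as $k$ moves away from $x$, and $\E_x[(Y-k)^+]=(x-k)^++G(x,k)$. Moreover
\begin{equation}\label{eq_G}
(s(x)-|k-x|)^+\le G(x,k)\le s(x),\qquad\int G(x,k)\,\mu(\mathrm dx)=D(k).
\end{equation}
The next lemma says that $G(x,\cdot)$ decays quickly across any point where $s$ is small.

\begin{lem}\label{lem_decay}
The formula $s(y):=\inf_{z\in\Gamma}\{s(z)+|y-z|\}$ extends $s$ to a $1$-Lipschitz function on $\R$. If $x\in\Gamma$, $b\in\R$, and $a$ lies in the closed interval between $x$ and $b$, then
\begin{equation}\label{eq_decay}
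|b-a|\,G(x,b)\le s(b)\,G(x,a).
\end{equation}
\end{lem}

\begin{proof}
For $x<x'$ in $\Gamma$, inequality \eqref{eq_LR} with $f=1$ gives $s(x)\le\E_{x'}[(Y-x)^+]\le s(x')+x'-x$. By reflection, $s(x')\le s(x)+x'-x$. This proves the first claim.

For the second we may assume $x\le a<b$. Since $G(x,b)\le G(x,a)$, we may also assume $s(b)<b-a$. Take any $z\in\Gamma$ with $s(z)+|b-z|<b-a$. Then $z>a\ge x$. We apply \eqref{eq_LR} with $f=(\cdot-a)^+$ and $g=(\cdot-b)^+$. As $\E_z[f]\ge z-a$ and $\E_z[g]\le s(z)+(z-b)^+$, we get
\[
G(x,b)\le\frac{s(z)+(z-b)^+}{z-a}\,G(x,a)\le\frac{s(z)+|b-z|}{b-a}\,G(x,a).
\]
The last step is clear for $z\ge b$. For $z<b$ it adds $b-z$ to the numerator and the denominator of a fraction smaller than $1$. The infimum over $z$ gives \eqref{eq_decay}.
\end{proof}

\begin{lem}\label{lem_moderate}
Let $c$ be moderate and let $j\ge1$ be an integer. If $|u-x|\le2^j|y-x|$, then $c(x,u)\le A^jc(x,y)$. If in addition $|v-x|\le2^j|y-x|$, then $c(u,v)\le A^{j+1}c(x,y)$.
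\end{lem}

\begin{proof}
For the first claim, apply \eqref{eq_doubling} $j$ times, along the points $x+2^{-i}(u-x)$. For the second we may assume $|v-x|\le|u-x|$. Then $|v-u|\le2|x-u|$, so $c(u,v)\le A\,c(u,x)$.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec_proofs_main}

\begin{proof}[Proof of Proposition~\ref{prop_TP2}]
(i) Let first $\eta\preceq\eta'$ be finitely supported. We use the construction of Chacon and Walsh \cite{CW}. The function $C_{\eta'}$ is the maximum of finitely many affine functions. Starting from $C_\eta$, take the maximum with these functions one at a time. Each step either does nothing or replaces the current call function by its chord over a bounded interval, which is a sweeping. So finitely many sweepings lead from $\eta$ to $\eta'$.

The transition matrix $\Pi$ of a sweeping has non-negative $2\times2$ minors. Indeed, for $x<x'$ and $y<y'$, the product $\Pi(x,y')\Pi(x',y)$ is positive only if $y$ and $y'$ are the neighbours of both $x$ and $x'$, and then the minor equals $(x'-x)/(y'-y)$. By the Cauchy--Binet formula, products of such matrices have the same property. This yields a TP2 Markov martingale for any finite family of finitely supported marginals.

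For general $\mu_1\preceq\dots\preceq\mu_n$, replace each quantile function by its averages over $m$ subintervals of $(0,1)$ of equal length, as in \cite{Baker}. This interpolates the integrated quantile functions linearly, so it preserves the convex order. The new marginals converge to the old ones in $W_1$ as $m\to\infty$. The corresponding martingale laws are therefore tight and uniformly integrable, and any weak limit point lies in $\M(\mu_1,\dots,\mu_n)$. It is TP2 by Lemma~\ref{lem_DM}.

Thus, for each finite subset of $\mathcal T$, the calibrated TP2 martingale laws form a non-empty compact set. Projections map these sets into one another, so their projective limit is non-empty. Kolmogorov's extension theorem finishes the proof.

(ii) Fix $u<t$ and Borel sets $U_1<U_2$, $V_1<V_2$. Let $P_{v,t}$ be the transition kernels of $S$, so that $P_{\tau,t}(S_\tau,\cdot)$ is the conditional law of $S_t$ at any stopping time $\tau\le t$. Let $S'$ be an independent copy of $S$, and put
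\[
\tau:=\inf\{v\ge u:S_v=S'_v\}\wedge t,\qquad \Omega_0:=\{S_u\in U_1,\ S'_u\in U_2,\ S_\tau=S'_\tau\}.
\]
By continuity, the event $\{S_u\in U_1,S'_u\in U_2,S_t\in V_2,S'_t\in V_1\}$ equals $\Omega_0\cap\{S_t\in V_2,S'_t\in V_1\}$. Apply the strong Markov property to $S$ given $S'$, and then to $S'$ given $S$. The probability of this event becomes $\E[\one_{\Omega_0}P_{\tau,t}(S_\tau,V_1)P_{\tau,t}(S_\tau,V_2)]$. This expression is symmetric in $V_1$ and $V_2$. Hence it is at most the probability of $\{S_u\in U_1,S'_u\in U_2,S_t\in V_1,S'_t\in V_2\}$.
\end{proof}

In the next two proofs, $\lesssim$ denotes an inequality up to a factor that depends only on $A$ and $B$.

\begin{proof}[Proof of Theorem~\ref{thm_main}~(a)]
The implication (i) $\Rightarrow$ (ii) is trivial, and (iv) $\Rightarrow$ (i) follows from Proposition~\ref{prop_TP2}~(i).

\medskip\noindent\framebox{(ii) $\Rightarrow$ (iii)}\\
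Let $x_0<\dots<x_m$ with $m\ge2$, and fix $0<i<m$. One of $x_i-x_0$ and $x_m-x_i$ is at least half of $x_m-x_0$. So \eqref{eq_doubling}, \eqref{eq_long} and \eqref{eq_short} give
\[
w(x_0,x_m)\le A\big(w(x_0,x_i)+w(x_i,x_m)\big)\le2AK\sum_{j=0}^{m-1}w(x_j,x_{j+1}).
\]

\noindent\framebox{(iii) $\Rightarrow$ (iv)}\\
For $R>0$, the payoff $c\wedge R$ satisfies \eqref{eq_doubling} and \eqref{eq_sub} with the same constants. For \eqref{eq_sub}, note that any truncated term of the sum is at least $R/(x_m-x_0)$. By monotone convergence we may therefore assume that $c$ is bounded.

Let $\PP\in\M(\mu,\nu)$ be TP2. We construct a super-hedge of $c$ whose cost is comparable to $\E_\PP[c]$. For $x\in\Gamma$ put
\[
r(x):=\min\big\{r\ge0:\PP_x(|Y-x|\le r)\ge\tfrac23\big\}.
\]
Then $\PP_x(|Y-x|\ge r(x))\ge\frac13$. Fix $\eps>0$ and apply Lemma~\ref{lem_select} with $\lambda=2$. Enumerate $N$ increasingly as $(p_j)$, where $j$ runs through an interval of integers. For consecutive points put
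\[
d_j:=p_{j+1}-p_j,\qquad k_j:=\tfrac12(p_j+p_{j+1}),\qquad w_j:=w(p_j,p_{j+1}).
\]
For $y\in\R$ let $\hat y$ be a point of $N$ nearest to $y$, say the smaller one in case of a tie. Define
\[
e(y):=c(y,\hat y),\qquad H(x,y):=\sum_jw_j\,T_{k_j}(x,y).
\]

\emph{Step 1: the super-hedge.} We claim that
\begin{equation}\label{eq_superhedge}
c(x,y)\lesssim e(x)+e(y)+H(x,y)\qquad\text{for all }x,y .
\end{equation}
Let $L:=y-x>0$; the case $y<x$ is its mirror image. If $|x-\hat x|\ge L/8$ or $|y-\hat y|\ge L/8$, then \eqref{eq_superhedge} follows from Lemma~\ref{lem_moderate}. Otherwise $\frac34L\le\hat y-\hat x\le\frac54L$. Let $q$ be the smallest point of $N$ with $q\ge(\hat x+\hat y)/2$, so that $q\le\hat y$. Let $\mathcal J$ be the set of all $j$ with $[p_j,p_{j+1}]\subseteq[\hat x,q]$. For $j\in\mathcal J$ we have $k_j\ge x$, because $\hat x$ is nearest to $x$. We also have
\[
k_j\le\hat y-\tfrac14(\hat y-\hat x)\le y+\tfrac18L-\tfrac3{16}L=y-\tfrac1{16}L .
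\]
Hence $T_{k_j}(x,y)\ge L/32$. Both $x$ and $y$ lie within $3(q-\hat x)$ of $\hat x$. So Lemma~\ref{lem_moderate} and \eqref{eq_sub} give
\[
c(x,y)\lesssim c(\hat x,q)\le\tfrac54LB\sum_{j\in\mathcal J}w_j\le40B\,H(x,y).
\]
This proves \eqref{eq_superhedge}. By \eqref{eq_T}, its right side has the same expectation under all elements of $\M(\mu,\nu)$. Therefore
\begin{equation}\label{eq_cost}
\up(\mu,\nu)\lesssim\E_\PP[e(X)+e(Y)+H(X,Y)].
\end{equation}

\emph{Step 2: the cost of $e$.} Let $\omega_\eps(x):=\sup_{|y-x|\le4\eps}c(x,y)$. For $x\in\Gamma$ we have $|x-\hat x|\le2\rho(x)\le4\max\{r(x),\eps\}$. If $r(x)\ge\eps$, then $e(x)\le A^2c(x,Y)$ on the event $\{|Y-x|\ge r(x)\}$. So in all cases
\begin{equation}\label{eq_ex}
e(x)\le3A^2\,\E_x[c(x,Y)]+\omega_\eps(x).
\end{equation}
Since $|y-\hat y|\le|y-\hat x|$, inequality \eqref{eq_doubling} and Lemma~\ref{lem_moderate} also give
\begin{equation}\label{eq_ey}
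e(y)\le A\,c(y,\hat x)\lesssim c(x,y)+e(x).
\end{equation}

\emph{Step 3: the cost of $H$.} Let $V_j:=(k_{j-1},k_j)$, where a missing endpoint is read as $\mp\infty$. These intervals are disjoint. By Lemma~\ref{lem_select}~(i), $V_j$ contains $[p_j-r(p_j),p_j+r(p_j)]$, so $\PP_{p_j}(V_j)\ge\frac23$. The functions $f=\one_{V_{j+1}}$ and $g=(\cdot-k_j)^+$ are admissible in \eqref{eq_LR}. With $x'=p_{j+1}$ we obtain
\begin{equation}\label{eq_cell}
G(x,k_j)\le\tfrac32\big(\tfrac12d_j+G(p_{j+1},k_j)\big)\,\PP_x(V_{j+1})\qquad\text{for }x\in\Gamma,\ x\le k_j .
\end{equation}
Take $x=p_j$ and use $\PP_{p_j}(V_{j+1})\le\frac13$. Together with the reflected inequality this gives
\[
G(p_j,k_j)\le\tfrac14d_j+\tfrac12G(p_{j+1},k_j),\qquad G(p_{j+1},k_j)\le\tfrac14d_j+\tfrac12G(p_j,k_j).
\]
Both quantities are finite, so both are at most $d_j/2$. Now \eqref{eq_cell} yields
\[
w_j\,G(x,k_j)\le\tfrac32\,c(p_j,p_{j+1})\,\PP_x(V_{j+1})\qquad\text{for }x\in\Gamma,\ x\le k_j .
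\]
If $y\in V_{j+1}$, then $x\le k_j<y$, and $d_j/2\le|k_j-\hat x|\le|y-x|+|x-\hat x|$. So $p_j$ and $p_{j+1}$ lie within $3\max\{|y-x|,|x-\hat x|\}$ of $x$. By Lemma~\ref{lem_moderate}, $c(p_j,p_{j+1})\lesssim c(x,y)+e(x)$. Thus
\[
w_j\,G(x,k_j)\lesssim\E_x\big[(c(x,Y)+e(x))\one_{V_{j+1}}(Y)\big].
\]
For $k_j<x$ the same holds with $V_j$ in place of $V_{j+1}$, by reflection. Summing over $j$, we get
\begin{equation}\label{eq_H}
\E_x[H(x,Y)]\lesssim\E_x[c(x,Y)]+e(x).
\end{equation}

We insert \eqref{eq_ex}, \eqref{eq_ey} and \eqref{eq_H} into \eqref{eq_cost} and obtain $\up(\mu,\nu)\lesssim\E_\PP[c]+\int\omega_\eps\dd\mu$. As $c$ is bounded, continuous and zero on the diagonal, the last term tends to $0$ with $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}~(b)]
Again (i) $\Rightarrow$ (ii) is trivial, and (iv) $\Rightarrow$ (i) follows from Proposition~\ref{prop_TP2}~(i).

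\medskip\noindent\framebox{(ii) $\Rightarrow$ (iii)}\\
Given $x_0<\dots<x_m$, put $L:=x_m-x_0$. Apply Example~\ref{exa_grid} to the grid enlarged by $x_0-L$ and $x_0+2L$, with peak $x_0$. Then $\Lambda\ge\frac12$ on $[x_0,x_m]$. So \eqref{eq_short}, \eqref{eq_long} and \eqref{eq_doubling} give
\[
\sum_{j=0}^{m-1}w(x_j,x_{j+1})\le K\big(w(x_0-L,x_0)+w(x_0,x_0+2L)\big)\le2AK\,w(x_0,x_m).
\]

\noindent\framebox{(iii) $\Rightarrow$ (iv)}\\
Let $\PP\in\M(\mu,\nu)$ be TP2, and let $s:\R\to[0,\infty)$ be as in Lemma~\ref{lem_decay}. We hold calendar spreads with the density
\[
\psi(k):=\frac{c(k,k+s(k))}{s(k)^2}\quad\text{if }s(k)>0,\qquad\psi(k):=0\quad\text{otherwise},
\]
and show that every $\Q\in\M(\mu,\nu)$ satisfies
\begin{equation}\label{eq_sandwich}
\E_\PP[c]\lesssim\int D(k)\psi(k)\dd k\lesssim\E_\Q[c].
\end{equation}

\emph{Step 1: the first inequality.} By \eqref{eq_G} it suffices to prove, for $x\in\Gamma$, that
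\begin{equation}\label{eq_goal}
\E_x[c(x,Y)]\lesssim\Psi:=\int G(x,k)\psi(k)\dd k .
\end{equation}
We may assume $s_0:=s(x)>0$, since otherwise $\PP_x=\delta_x$. For $|k-x|\le s_0/2$ we have $G(x,k)\ge s_0/2$ and $s_0/2\le s(k)\le3s_0/2$. For these $k$, Lemma~\ref{lem_moderate} gives $c(x,x+s_0)\lesssim s_0^2\,\psi(k)$. Hence $c(x,x+s_0)\lesssim\Psi$. Put
\[
\chi(k):=\frac{c(x,k)}{|k-x|^2}\,\one_{\{|k-x|\ge s_0/4\}} .
\]
If $|y-x|\le s_0$, then $c(x,y)\le A\,c(x,x+s_0)$. If $L:=|y-x|>s_0$, then $\chi(k)\ge c(x,y)/(AL^2)$ for all $k$ between $(x+y)/2$ and $y$, and the integral of $T_k(x,y)$ over these $k$ is $L^2/8$. Therefore
\[
\E_x[c(x,Y)]\le A\,c(x,x+s_0)+8A\int G(x,k)\chi(k)\dd k .
\]

We bound the last integral by an absorption argument in the spirit of \cite{Burkholder}. Let $I_R<\infty$ be the same integral over $|k-x|\le R$, and let $\delta:=1/(2A)$. We split the set of $k$ with $s_0/4\le|k-x|\le R$ into two parts.
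\begin{itemize}
\item Suppose $s(k)\ge\delta|k-x|$. We also have $s(k)\le s_0+|k-x|\le5|k-x|$, so Lemma~\ref{lem_moderate} gives $\chi(k)\lesssim\psi(k)$. The contribution of these $k$ to $I_R$ is $\lesssim\Psi$.
\item Suppose $s(k)<\delta|k-x|$. Then $s_0\le2|k-x|$, so $k':=(x+k)/2$ satisfies $|k'-x|\ge s_0/4$. By \eqref{eq_doubling}, $\chi(k)\le\frac A4\chi(k')$. By \eqref{eq_decay}, $G(x,k)\le2\delta\,G(x,k')$. Since $\mathrm dk=2\dd k'$, these $k$ contribute at most $\delta A\,I_R=I_R/2$.
\end{itemize}
Thus $I_R\lesssim\Psi$. Letting $R\to\infty$ proves \eqref{eq_goal}.

\emph{Step 2: short moves account for at most half of each calendar spread.} Let $\Omega_0:=\{|Y-X|>s(X)/2\}$. Outside $\Omega_0$, by \eqref{eq_G}, we have $\Q$-almost surely
\[
T_k(X,Y)\le\big(\tfrac12s(X)-|k-X|\big)^+\le\tfrac12\,G(X,k).
\]
The right side has $\Q$-expectation $D(k)/2<\infty$. So \eqref{eq_T} gives $D(k)\le2\,\E_\Q[T_k(X,Y)\one_{\Omega_0}]$, and
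\begin{equation}\label{eq_half}
\int D(k)\psi(k)\dd k\le2\,\E_\Q\Big[\one_{\Omega_0}\,|Y-X|\int_{X\wedge Y}^{X\vee Y}\psi(k)\dd k\Big].
\end{equation}

\emph{Step 3: long moves.} Let $I$ be the closed interval between $x$ and $y$, and assume that its length $L$ exceeds $s(x)/2$. Then $s\le3L$ on $I$. Consider the closed intervals with centre $k$ and radius $s(k)/10$, for all $k\in I$ with $s(k)>0$. By Vitali's covering lemma there is a countable disjoint subfamily $[a_i,b_i]$, with centres $k_i$, such that the intervals $J_i:=[k_i-s(k_i)/2,\,k_i+s(k_i)/2]$ cover $I\cap\{s>0\}$. On $J_i$ we have $s(k_i)/2\le s\le3s(k_i)/2$. So Lemma~\ref{lem_moderate} gives $\int_{J_i}\psi\dd k\lesssim w(a_i,b_i)$.

All the intervals $[a_i,b_i]$ lie in the interval $[a,b]$ of length $3L$ that is concentric with $I$. We apply \eqref{eq_super} to finitely many of them at a time, and then Lemma~\ref{lem_moderate}, to get
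\[
\int_I\psi\dd k\lesssim\sum_iw(a_i,b_i)\le B\,w(a,b)\lesssim\frac{c(x,y)}L .
\]
Together with \eqref{eq_half}, this is the second inequality in \eqref{eq_sandwich}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_F}]
Each of the two conditions implies $F(2r)\le4B\,F(r)$, so that $c$ is moderate. For a partition with steps $d_j$ and total length $L$, the sum in \eqref{eq_sub} and \eqref{eq_super} equals $\sum_jd_j\,F(d_j)/d_j^2$, while $w(x_0,x_m)=\sum_jd_j\,F(L)/L^2$. So the condition in (a) gives \eqref{eq_sub}, and the condition in (b) gives \eqref{eq_super}. Sufficiency now follows from Theorem~\ref{thm_main}.

Conversely, let $0<r\le R$. If the upper bound is resistant, then \eqref{eq_equi} with $\ell=\lceil R/r\rceil\le2R/r$ gives $F(R)\le F(\ell r)\le K\ell^2F(r)\le4K(R/r)^2F(r)$. If the lower bound is resistant, then \eqref{eq_equi} with $\ell=\lfloor R/r\rfloor\ge R/(2r)$ gives $(R/r)^2F(r)\le4\ell^2F(r)\le4K\,F(R)$. In this case Example~\ref{exa_long} also shows $F(3r)\le24K\,F(2r)$ for all $r$. Applying this twice yields $F(2r)\le(24K)^2F(r)$.
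\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_straddle}]
Fix $\eps>0$ and apply Lemma~\ref{lem_select} on $\Gamma$ with $r=s$ and $\lambda=1+\sqrt2$. By Lemma~\ref{lem_hedge} and \eqref{eq_G}, and since $\rho\le s+\eps$, it suffices to show that
\begin{equation}\label{eq_pointwise}
h(x)+\sum_{k\in N}G(x,k)\le(1+2\sqrt2)\,\rho(x)\qquad\text{for all }x\in\Gamma .
\end{equation}
Let $a,b$ be consecutive points of $N$ with $x\le a<b$ or $b<a\le x$. Then \eqref{eq_decay} and Lemma~\ref{lem_select}~(i) give $G(x,b)\le G(x,a)/\lambda$. So, on each side of $x$, the sum in \eqref{eq_pointwise} is at most
\[
\beta:=\frac\lambda{\lambda-1}=1+\frac1{\sqrt2}
\]
times its first term. If $x\in N$, the left side of \eqref{eq_pointwise} is thus at most $(2\beta-1)s(x)=(1+\sqrt2)s(x)$.

Let $x\notin N$. Let $p$ be the neighbour from Lemma~\ref{lem_select}~(ii), and let $q$ be the neighbour on the other side. Put
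\[
u:=\frac{|x-p|}{\rho(x)}\in(0,\lambda),\qquad\theta:=\frac{|q-x|}{|q-p|}\in(0,1).
\]
If $q$ does not exist, put $\theta:=1$ and omit the terms containing $q$. Then $h(x)=u\theta\rho(x)$. We have $s(p)\le\rho(x)$ and $s(q)\le|q-p|/\lambda$. So \eqref{eq_G} and \eqref{eq_decay} with $a=x$ give
\[
G(x,p)\le\rho(x)\min\Big\{1,\frac1u\Big\},\qquad G(x,q)\le\rho(x)\min\Big\{1,\frac1{\lambda\theta}\Big\}.
\]
Hence the left side of \eqref{eq_pointwise} is at most $\rho(x)\Phi(u,\theta)$, where
\[
\Phi(u,\theta):=u\theta+\beta\min\Big\{1,\frac1u\Big\}+\beta\min\Big\{1,\frac1{\lambda\theta}\Big\}.
\]
The function $\Phi$ increases in $u$ on $(0,1]$ and in $\theta$ on $(0,1/\lambda]$. On $[1,\lambda]\times[1/\lambda,1]$ it is convex in each variable. So its maximum is attained at a corner of this rectangle, and
\[
\Phi(1,1/\lambda)=\Phi(\lambda,1)=1+2\sqrt2,\qquad\Phi(1,1)=\Phi(\lambda,1/\lambda)=2+\sqrt2 .
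\]
This proves \eqref{eq_pointwise} and the first assertion. The second follows from Proposition~\ref{prop_TP2}~(i), and the last from Example~\ref{exa_two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_formula}]
For $a<x<b$ let $\Lambda$ be the hat function on $[a,b]$ with peak $x$, and let $\kappa:=\frac1{x-a}+\frac1{b-x}$. We have $\Lambda(y)=\frac{(y-a)^+}{x-a}-\kappa(y-x)^++\frac{(y-b)^+}{b-x}$. So the expression minimized in \eqref{eq_DM} equals
\begin{equation}\label{eq_butterfly}
\int\Lambda\dd\nu+\kappa D(x)=\int\Lambda\dd\mu+\frac{D(a)}{x-a}+\frac{D(b)}{b-x}.
\end{equation}
As $\int\Lambda\dd\nu\to1$ when $\kappa\to0$, we have $M(x)>0$ whenever $D(x)>0$. Also, $M$ is upper semicontinuous. So $\sigma$ is finite and Borel, and $D=\sigma M$.

(i) Let $x\in\Gamma$. The functions $f=\Lambda$ and $g=(\cdot-x)^+$ are admissible in \eqref{eq_LR}, so
\[
G(z,x)\,\E_x[\Lambda]\le s(x)\,\E_z[\Lambda]
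\]
for all $z\in\Gamma$ with $z\le x$. By reflection this also holds for $z\ge x$. Integrating with respect to $\mu(\mathrm dz)$ gives $D(x)\E_x[\Lambda]\le s(x)\int\Lambda\dd\nu$. From $\Lambda(y)\ge1-\frac{(x-y)^+}{x-a}-\frac{(y-x)^+}{b-x}$ we get $\E_x[\Lambda]\ge1-\kappa s(x)$. Hence
\[
D(x)\le s(x)\Big(\int\Lambda\dd\nu+\kappa D(x)\Big).
\]
The infimum over $a$ and $b$ gives $\sigma(x)\le s(x)$, which is (i).

(ii) The first inequality follows from (i) and Proposition~\ref{prop_TP2}~(i), and the second is trivial. For the third, let $\mu=\mu_1$ and $\nu=\mu_n$, fix $\eps>0$, and apply Lemma~\ref{lem_select} on all of $\R$ with $r=\sigma$ and $\lambda=4$. For $k\in N$ let $k^-<k<k^+$ be its neighbours in $N\cup\{\pm\infty\}$. Let $\Lambda_k$ be the hat function on $[k^-,k^+]$ with peak $k$, taken equal to $1$ on a side where the neighbour is infinite. We use the right side of \eqref{eq_butterfly}, passing to the limit for an infinite neighbour, and Lemma~\ref{lem_select}~(i). With $D(\pm\infty):=0$, this gives
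\[
D(k)\le\rho(k)M(k)\le\rho(k)\int\Lambda_k\dd\mu+\tfrac14\big(D(k^-)+D(k^+)\big).
\]
Summing over the finite set $N\cap[-R,R]$, we obtain
\[
\tfrac12\sum_{k\in N\cap[-R,R]}D(k)\le\int\sum_{k\in N}\rho(k)\Lambda_k\dd\mu+\tfrac12\sup_{|k|>R}D(k),
\]
and the last term vanishes as $R\to\infty$. For $x\notin N$ take $p$, $q$ and $\theta$ as in the previous proof. Then $h(x)\le|x-p|\le4\rho(x)$, and
\[
\sum_{k\in N}\rho(k)\Lambda_k(x)=\theta\rho(p)+(1-\theta)\rho(q)\le\rho(x)+\tfrac14|x-p|\le2\rho(x).
\]
The bounds $4\rho(x)$ and $2\rho(x)$ are trivially valid for $x\in N$ as well. So Lemma~\ref{lem_hedge} gives
\[
\tfrac12\,\up(\mu,\nu)\le(4+2\cdot2)\int(\sigma+\eps)\dd\mu ,
\]
and we let $\eps\to0$.
\end{proof}

\end{document}
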